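# The limit law of Tajima's statistic is never infinitely divisible

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scaled mutation rate $\theta$ is commonly estimated from the number of segregating sites ($\mathcal T_1$), the mean number of pairwise differences ($\mathcal T_2$) or the number of singletons ($\mathcal T_3$). Tajima's test of selective neutrality compares the first two, and its asymptotic null distribution has been reported to be infinitely divisible. We ask for its Lévy measure and show that, under the standard neutral coalescent, there is none, for any $\theta>0$. More generally, a linear combination of the three estimators has an infinitely divisible limit if and only if it does not involve $\mathcal T_2$. The proof expands the Laplace transform at high frequencies, near the boundary of its domain. The second term of the expansion would force a Lévy measure to take negative values.

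## 1. Introduction

Much is known about the large sample behavior of mutation counts under the coalescent (Kingman [7]). The number of segregating sites is asymptotically normal (Watterson [17]; see also Pitters [10]). The counts of singletons, doubletons and other rare variants are asymptotically independent Poisson variables (Dahmer and Kersting [3]). For unlinked sites the frequencies of the mutations form a Poisson random field (Sawyer and Hartl [12]). All of these results lead to infinitely divisible laws.

Less is known about the mean number of pairwise differences. Its variance does not vanish as the sample grows (Tajima [15]), and it depends on the shape of the genealogy (Ferretti et al. [5]). Critical values for Tajima's $D$ are therefore taken from a Beta approximation (Tajima [16]) or from simulations (Simonsen et al. [13]).

Pinheiro et al. [9] motivate an alternative test by the complicated behavior of $D$. Citing a 2005 dissertation of Kiihl, which we have not seen, they report that its asymptotic distribution is infinitely divisible, though apparently not normal. This raises a natural question: what is the Lévy measure of that distribution? Such a measure would let one compute the null distribution as if the sites were independent, with a modified frequency spectrum accounting for linkage.

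We show that no such measure exists in Tajima's model, with $\theta$ fixed and the number of sequences tending to infinity. The obstruction lies far in the upper tail. Consider a population with three haplotypes joined by a star whose arms carry $p$, $1$ and $1$ mutations. Twice its mean pairwise difference is at most
$$p+\frac32+\frac1{4p+2}.$$
These extreme values approach the half-integers from the right, at a distance of order $1/p$. To reproduce this shift, a Lévy measure would need negative mass slightly to the right of large half-integers.

Section 2 describes the limit law and states the theorem. Section 3 reduces its transform to the oldest mutations. Section 4 expands the transform and proves the theorem. Consequences for neutrality tests are given in Section 5.

## 2. Tajima's statistic in large samples

The genealogy of $n$ sequences is Kingman's coalescent, in which each pair of lineages merges at rate 1. Mutations occur at rate $\theta/2$ along each branch, always at new sites, and there is no recombination. Let $S$ be the number of segregating sites and $S^\star$ the number of singletons. Put
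$$\mathcal T_1=S\Big/\sum_{j<n}j^{-1},\qquad \mathcal T_3=(n-1)S^\star/n,$$
and let $\mathcal T_2$ be the average, over pairs of sequences, of the number of sites at which they differ. Tajima's statistic is $D=(\mathcal T_2-\mathcal T_1)/\sqrt{v_n}$, where $v_n$ is the variance of the numerator or Tajima's estimate of it. In both cases $v_n\to\theta/3+2\theta^2/9$ in probability.

We use the standard construction of the genealogy of the whole population (Kingman [7] and Aldous [1], Section 4.2). Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. Let $\mathcal P_k$ consist of the $k$ intervals into which $U_1,\ldots,U_{k-1}$ cut $(0,1)$. Their lengths are the frequencies of the families at *level* $k$, when there are $k$ ancestors. The numbers $m_k$ of mutations at levels $k\ge2$ are independent of each other and of the $U_i$, with
$$P(m_k=m)=(1-\rho_k)\rho_k^m,\qquad \rho_k=\frac{\theta}{k-1+\theta}.$$
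Each mutation at level $k$ independently marks one of the $k$ intervals of $\mathcal P_k$, with equal probabilities. Define
$$Y=\sum_{\text{marks}}g(|I|),\qquad g(x)=4x(1-x)=1-(1-2x)^2,$$
where $|I|$ is the length of the marked interval. Then $EY=2\theta$. A sampled sequence corresponds to a further uniform point and carries the mutations whose intervals contain that point.

We first record a routine consequence of known results:
$$(\mathcal T_1,\mathcal T_2,\mathcal T_3)\xrightarrow{D}(\theta,\;Y/2,\;P_\theta),\tag{2.1}$$
where $P_\theta$ is Poisson with mean $\theta$ and is independent of $Y$. Indeed, $\mathcal T_1\to\theta$ in probability by Watterson [17]. Given the population, $\mathcal T_2$ is a $U$-statistic with mean $Y/2$, so it converges almost surely to $Y/2$. The total length of the external branches has mean 2 and vanishing variance (Fu and Li [6]). Given the sample tree, the number $\xi$ of mutations on these branches is Poisson and is independent of $\mathcal T_2-2\xi/n$. Finally, $S^\star-\xi$ is nonnegative with mean $\theta/(n-1)$.

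**Theorem 2.1.** *For every $\theta>0$, the law of $Y$ is not infinitely divisible. More generally, $Y+W$ is not infinitely divisible whenever $W$ is independent of $Y$, is infinitely divisible, and has all exponential moments.*

We shall work with $M(s)=Ee^{sY}$. Put
$$s_0=\log(1+1/\theta),\qquad r_k=\rho_ke^{s_0}=\frac{1+\theta}{k-1+\theta},$$
so that $1=r_2>r_3>\cdots$. For $0\le\Re s<s_0$,
$$M(s)=E\prod_{k\ge2}(1-\rho_k)G_k,\qquad G_k=\frac1{1-\rho_kA_k},\qquad A_k=\frac1k\sum_{I\in\mathcal P_k}e^{sg(|I|)}.\tag{2.2}$$
Note that $|\rho_kA_k|\le r_k\le r_3<1$ for $k\ge3$. Also $|A_k|\le1+C/k$, because $\sum_Ig(|I|)\le4$. The factors with $k\ge3$ in (2.2) therefore have modulus at most $1+C/k^2$, and
$$M(s_0-\epsilon)\le C/\epsilon.\tag{2.3}$$

## 3. The approximation based on the oldest mutations

Fix $z>0$ and let $N\to\infty$. In this section and in Proposition 4.1, all estimates are uniform in
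$$s=s_0-\epsilon+\mathrm it,\qquad \frac zN\le\epsilon\le\frac{4z}N,\qquad t\in2\pi\mathbb Z,\quad N^{1/3}\le t\le N.\tag{3.1}$$
Put $\Omega=(N/t)^{1/2}$ and $L=\lfloor N^\delta\rfloor$. Exponents in bounds of the form $L^C$ will depend only on $\theta$. We fix $\delta>0$ so small that $L$ and all such powers are $O(N^{1/10})$. Other constants may depend on $\theta,z,\delta$. We write $x\preceq y$ if $|x|\le C_\eta N^\eta y$ for every $\eta>0$. Square roots are principal.

We need three standard facts on oscillatory integrals (compare Stein [14], Chapter VIII).

**Lemma 3.1.**

*(a) Let $\phi$ be a concave quadratic on a bounded interval $J$, with $|\phi''|\ge1$. Then $|\int_Je^{s\phi}|\le Ct^{-1/2}\sup_J|e^{s\phi}|$. If $|\phi'|\ge1$ on $J$, then $t^{-1/2}$ can be replaced by $t^{-1}$.*

*(b) Let $J\subset[0,1]$ be a closed interval, $f\in C^2(J)$ and $a\ge1$. Let $d$ be the distance from $v$ to the nearest endpoint of $J$ other than $v$ itself. Then*
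$$\int_Jf(x)e^{-sa(x-v)^2}dx=\iota f(v)\sqrt{\frac{\pi}{sa}}+O\Big(\|f\|_{C^2}\min\Big\{\frac1{\sqrt{ta}},\frac1{tad}\Big\}\Big),$$
*where $\iota=1,\frac12,0$ according as $v$ is interior to $J$, an endpoint, or outside $J$.*

*(c) Let $f$ be log-concave with bounded support in the plane. Let $q\ge0$ be a quadratic polynomial with Hessian determinant at least 1. Then $|\int fe^{-sq}|\le Ct^{-1}\sup f$.*

*Proof.* Part (a) is van der Corput's lemma with the unimodal amplitude $|e^{s\phi}|$. The same lemma gives (b) when $v\notin J$. When $v\in J$, write $f=f(v)+(x-v)f_1$. Integrate the second term by parts, and extend the first to a line or half-line.

For (c), decomposing $f$ into level sets reduces us to the indicator of a convex set. After an affine change of variables, $q=q_0+|y|^2$ with $q_0\ge0$. Each ray from the origin meets the set in an interval, over which $|\int e^{-sr^2}r\,dr|\le1/|s|$. ∎

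Since $t\in2\pi\mathbb Z$, we have
$$\rho_ke^{sg(x)}=r_k\,e^{-\epsilon-s(1-2x)^2}.\tag{3.2}$$
With $V=1-2U_1$, this gives
$$|G_2|\le \frac C{\epsilon+V^2+\operatorname{dist}(tV^2,2\pi\mathbb Z)}.$$
The region $tV^2\le\pi$ contributes $O(\Omega)$ to $E|G_2|$. For $1\le j\le t$, the region $|tV^2-2\pi j|\le\pi$ contributes $O((jt)^{-1/2}\log t)$. Hence
$$E|G_2|\preceq\Omega,\qquad\text{and}\qquad |G_2|\le C\ \text{ if } U_1\notin(1/4,3/4).\tag{3.3}$$

Put $Q_k=\prod_{l=3}^kG_l$ and $H_k(s)=E[G_2Q_k]$. The next result shows that, to the accuracy we need, the levels beyond $L$ contribute only a common factor.

**Proposition 3.2.** *There is a zero-free analytic function $Z=Z_L$ with $|Z'/Z|\le C$ on $0<\Re s<s_0$ such that, under (3.1),*
$$M(s)=Z(s)\{H_L(s)+o(\Omega t^{-1/2})\}.$$

*Proof.* **Step 1: a recursion.** Let
$$\alpha_k=EA_k,\qquad \pi_k=\prod_{L<l\le k}(1-\rho_l\alpha_l),\qquad \Gamma_k=E[(A_k-\alpha_k)G_2\pi_kQ_k].$$
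From $G_k=1+\rho_kA_kG_k$ we obtain, for $k>L$,
$$\pi_kH_k=\pi_{k-1}H_{k-1}+\frac{\rho_k}{1-\rho_k\alpha_k}\Gamma_k.$$
Set
$$Z=\prod_{l=2}^L(1-\rho_l)\prod_{l>L}\frac{1-\rho_l}{1-\rho_l\alpha_l}.$$
Since $\alpha_l(0)=1$ and $|\alpha_l'(s)|\le C/l$, this product converges and has the stated properties. By (2.2), $M=Z\lim_k\pi_kH_k$. It is therefore enough to prove
$$\Gamma_k\preceq\frac{\Omega\log k}k\quad(k>t),\qquad \Gamma_k\preceq\Omega\Big(\frac1t+\frac1{k\sqrt t}\Big)\quad(L<k\le t),\tag{3.4}$$
because then $\sum_{k>L}|\Gamma_k|/k\preceq\Omega(t^{-1}+L^{-1}t^{-1/2})$.

**Step 2: the size of the product.** Moving $U_i$ changes $A_l$ by $O(1/l)$ if $l>i$, and does not change it otherwise. Thus it changes $Q_k$ by a factor $1+O(1/i)$.

By the bounded differences inequality (McDiarmid [8]), the conditional sub-Gaussian norm of $A_l-\alpha_l$ given $U_1$ is $O(l^{-1/2})$, uniformly in $U_1$. Therefore
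$$R=\exp\Big(C\sum_{l\ge3}|A_l-\alpha_l|/l\Big)$$
has bounded conditional moments of every order. Lemma 3.1(a), applied to the level sets of the Beta$(1,l-1)$ density, gives $|\alpha_l|\le Cl/\sqrt t$. Hence $\prod_{l=3}^L|1-\rho_l\alpha_l|^{-1}\le C$, and
$$|\pi_kQ_k|\le CR\qquad(k\ge L).$$
Splitting according to whether $R\le N^\eta$, we get, for any random variable $0\le X\le C$,
$$E[|G_2|RX]\preceq E[|G_2|X]+N^{-10}.\tag{3.5}$$
This also holds with $R$ replaced by any variable with the same conditional law given $U_1$.

**Step 3: the levels $k>t$.** We use the resampling identity for covariances (Efron and Stein [4] and Chatterjee [2]). Let $U^{(i)}$ denote the sequence $U$ with $U_i$ replaced by an independent copy. Let $U^{[i]}$ have $U_2,\ldots,U_i$ so replaced. For bounded functions $F,F'$ of $U_1,\ldots,U_{k-1}$, telescoping and exchanging $U_i$ with its copy give
$$\operatorname{Cov}(F,F'\mid U_1)=\frac12\sum_{i=2}^{k-1}E\big[\{F(U)-F(U^{(i)})\}\{F'(U^{[i-1]})-F'(U^{[i]})\}\bigm|U_1\big].\tag{3.6}$$
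Here covariance is taken without complex conjugation. For $F=A_k$ and $F'=\pi_kQ_k$, the $i$th term is $O(1/(ki))$. Also $E[A_k\mid U_1]-\alpha_k=O(1/k)$. Together with (3.3), this proves the first bound in (3.4).

**Step 4: smoothing $A_k$ for $L<k\le t$.** Put
$$\lambda_1(y)=\min\Big\{1,\frac1{ty}\Big\},\qquad\lambda_2(y)=\min\Big\{1,\frac1{\sqrt t\,y}\Big\},\qquad h(y)=\frac{\mathbb I(y\le1/4)}y\int_0^ye^{sg(x)}dx.$$
Lemma 3.1(a) gives $|h|\le C\lambda_1$. Let
$$B_k=\frac1k\sum_Ih(|I|+|I^+|),$$
where the sum is over those $I\in\mathcal P_k$ that have a right neighbor $I^+$. We claim that
$$E[(A_k-B_k)G_2\pi_kQ_k]\preceq\Omega\Big(\frac1t+\frac1{k\sqrt t}\Big).\tag{3.7}$$

Call the points $0,U_1,1$ *fixed* and give them index 1. For $i\ge2$, call $U_i$ *movable* and give it index $i$. Choose an ordered pair of points among $0,1,U_1,\ldots,U_{k-1}$, with indices $i,j$. Let $\chi$ be the indicator that they are the left and right endpoints of some $I\in\mathcal P_k$, and that $I$ and its neighbors have total length at most $1/4$.

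The length restriction can be imposed at negligible cost. Indeed, given $U_1$, the probability that $\mathcal P_k$ has an interval longer than $1/12$ is exponentially small in $k>L$. Thus (3.7) follows, on summing over pairs and dividing by $k$, from
$$E\big[\chi\{e^{sg(|I|)}-h(|I|+|I^+|)\}G_2\pi_kQ_k\big]\preceq\Omega\Big\{\Big(\frac1i+\frac1j\Big)\frac1t+\frac1{ij\sqrt t}\Big\}.\tag{3.8}$$
The term with $h$ is omitted if $I^+$ does not exist.

Suppose first that at least one endpoint is movable. Obtain $A_l^0$ from $A_l$ by deleting the terms of the intervals that share a movable endpoint with $I$. There are $p_l\le3$ such terms. With $Q^0=\prod_{l=3}^k(1-\rho_lA_l^0)^{-1}$,
$$Q_k=Q^0\prod_{l=3}^k\sum_{m\ge0}\Big(\frac{\rho_l(A_l-A^0_l)}{1-\rho_lA^0_l}\Big)^m=Q^0\sum_\omega c_\omega\exp\Big\{s\sum_{J\in\omega}g(|J|)\Big\}.\tag{3.9}$$
Here $\omega$ runs over finite lists of deleted intervals, with their levels, and $|\pi_kQ^0|\le CR$. Call $|c_\omega|e^{s_0|\omega|}$ the *mass* of $\omega$. In terms of masses, the geometric series at level $l$ has ratio at most
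$$\frac{r_lp_l/l}{1-r_l+r_lp_l/l}\le\min\{r_3,\,C/l^2\}.$$
So the total mass is $O(1)$. An interval ending at $U_i$ occurs only at levels $l>i$, so the lists containing such an interval have mass $O(1/i)$.

Say that $\omega$ *touches* an endpoint of $I$ if it contains an interval other than $I$ with that endpoint. If both endpoints are movable, the lists touching both contain two distinct intervals of the kind just considered. They have mass $O(1/(ij))$.

Now condition on the order of the points and on all their positions except one movable endpoint of $I$. That endpoint is uniform between its neighbors, on a range of length at least $|I|$. As it slides, $\chi$, $G_2$, $Q^0$ and $c_\omega$ stay constant. The phase
$$g(|I|)+\sum_{J\in\omega}g(|J|)$$
is quadratic with second derivative at most $-8$. If $\omega$ does not touch the sliding endpoint, its first derivative has modulus at least 2. By Lemma 3.1(a), averaging gains a factor $C\lambda_2(|I|)$ in all cases, and $C\lambda_1(|I|)$ in the latter case.

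If both endpoints are movable, the nonempty lists therefore contribute at most
$$CE\Big[\chi|G_2|R\Big\{\Big(\frac1i+\frac1j\Big)\lambda_1(|I|)+\frac{\lambda_2(|I|)}{ij}\Big\}\Big].\tag{3.10}$$
For the empty list, sliding the right endpoint gives exactly $E[\chi h(|I|+|I^+|)G_2\pi_kQ^0]$. Since $Q^0=Q_k\{1+O(1/i+1/j)\}$, replacing $Q^0$ by $Q_k$ also costs at most (3.10).

If just one endpoint is movable, the other has index 1. Then (3.10) bounds the contribution of all the lists, as well as the term with $h$. In either case $|I|$ has conditional density at most 1 given $U_1$ and a suitable endpoint. Since $\int_0^1\lambda_1\preceq1/t$ and $\int_0^1\lambda_2\preceq1/\sqrt t$, we obtain (3.8) from (3.3) and (3.5).

If both endpoints are fixed, then $I$ is $(0,U_1)$ or $(U_1,1)$, and we slide $U_1$. On $\{\chi=1\}$ we have $|\rho_2A_2|\le e^{-s_0/4}$. So we can also expand $G_2$ in a geometric series of bounded mass, and use (3.9) with the intervals ending at $U_1$ deleted. The left side of (3.8) is at most $CE[\chi R\lambda_2(|I|)]\preceq t^{-1/2}$ in modulus. This completes the proof of (3.7).

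**Step 5: replacing $B_k$ by $\alpha_k$.** Replacing a point $U_i$ by its copy changes $B_k$ by at most
$$\frac Ck\{\lambda_1(d)+\lambda_1(d')\},$$
where $d,d'$ are the distances from the point and from its copy to the nearest other point, including 0 and 1. Summing over the possible nearest points gives
$$E[|G_2|\{\lambda_1(d)+\lambda_1(d')\}]\preceq\Omega k/t.$$
For the distances from $U_1$ to 0 and 1, this uses the second part of (3.3).

Apply this estimate for $i\ge2$ in (3.6), together with (3.5). Apply it for $i=1$ to $E[B_k\mid U_1]-EB_k$. We find
$$E[(B_k-EB_k)G_2\pi_kQ_k]\preceq\Omega/t.$$
Given the sum of two adjacent spacings, the first is uniform. Hence $EB_k=(1-1/k)\alpha_k$, up to an error exponentially small in $k$. Also $EB_k\preceq k/t$, so $EB_k-\alpha_k\preceq1/t$. With (3.7), this proves the second bound in (3.4). ∎

## 4. Asymptotics of the transform

For integers $b,c\ge1$ write $\kappa=\kappa_{bc}=bc/(b+c)$. Fix $\zeta>1$ with $\zeta r_3<1$.

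**Proposition 4.1.** *There are constants $\beta_0>0$ and $w_{bc}\ge0$, depending only on $\theta$, with $w_{11}>0$ and $\sum\zeta^{b+c}w_{bc}<\infty$, such that under (3.1)*
$$H_L(s)=1+\frac\beta{\sqrt s}+\frac\gamma s+\frac1{s\sqrt\epsilon}\sum_{b,c\ge1}w_{bc}\,e^{-\mathrm it\kappa-2\kappa\sqrt{-\mathrm it\epsilon}}+o(\Omega t^{-1/2}).\tag{4.1}$$
*Here $\beta,\gamma\ge0$ depend on $N$ and $\epsilon$ but not on $t$, and satisfy $\beta=(\beta_0+o(1))\epsilon^{-1/2}$ and $\gamma=O(L^C\sqrt N)$.*

*Proof.* Call an error *negligible* if it is $O(L^C\Omega/t)$. Such errors are $o(\Omega t^{-1/2})$.

**Step 1: patterns.** Expand each factor of $Q_L$ in a geometric series. A *pattern* consists of an ordering of $U_1,\ldots,U_{L-1}$ and, for each $3\le k\le L$, an ordered list of $m_k$ marked intervals of $\mathcal P_k$. In view of (3.2), give it the weight
$$w=\frac1{(L-1)!}\prod_{k=3}^L(r_k/k)^{m_k}.$$
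The sum of $w\zeta^{m_3+\cdots+m_L}$ over all patterns is $\prod_{k=3}^L(1-\zeta r_k)^{-1}=O(L^C)$. So patterns with more than $L$ marks are negligible, and we discard them.

Call the two members of $\mathcal P_2$ *root intervals*. We distinguish three types of pattern, each allowing any number $j\ge0$ of marks on root intervals.

- *Type 0:* no other interval is marked.
- *Type 1:* exactly one other interval is marked, $b\ge1$ times. We put $c=0$.
- *Type 2:* exactly two other intervals are marked, and together they make up a root interval. The left one has $b\ge1$ marks and the right one $c\ge1$.

Two distinct non-root intervals have lengths with proportional gradients in $(U_2,\ldots,U_{L-1})$ only if together they make up a root interval. So every remaining pattern has two marked intervals whose lengths have a nonzero integer Jacobian with respect to some pair of movable points. In that pair of variables, $\sum_{\text{marks}}(1-2|I|)^2$ has Hessian determinant at least 64.

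There are at most $L^2$ such pairs. Given the other points, the possible orderings cut the unit square into at most $L^2$ convex cells. Lemma 3.1(c) therefore bounds the total contribution of the remaining patterns by $CL^Ct^{-1}E|G_2|$, which is negligible.

For types 0, 1 and 2, we also expand
$$G_2=\sum_{m\ge0}e^{-m\epsilon-ms(1-2U_1)^2},$$
and put $p=m+j$. Given the ordering, the spacings at level $L$ are uniform on the simplex. The densities $f$ below are thus Dirichlet densities with positive integer parameters summing to $L$. They are log-concave and have $\|f\|_{C^2}=O(L^4)$. We shall use
$$\sum_{p\ge1}e^{-\epsilon p}p^{-1/2}\sim\sqrt{\pi/\epsilon},\qquad \sum_{p\ge1}e^{-\epsilon p}\frac{\log(tp)}p=O(\log^2N).\tag{4.2}$$

**Step 2: type 0.** The terms with $p=0$ sum to 1. For $p\ge1$, let $f$ be the density of $U_1$ given the ordering. By Lemma 3.1(b), the contribution is
$$we^{-\epsilon p}\int_0^1f(u)e^{-sp(1-2u)^2}du=we^{-\epsilon p}\Big\{f(\tfrac12)\sqrt{\frac\pi{4sp}}+O\Big(\frac{L^4}{tp}\Big)\Big\}.\tag{4.3}$$
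The errors have negligible sum. The main terms are included in $\beta/\sqrt s$.

**Step 3: types 1 and 2.** Let $x$ be the length of the interval with $b$ marks, and $u$ the length of the root interval containing it. Let $f(u,x)$ be their joint density given the ordering. The contribution is $we^{-\epsilon(p+b+c)}\mathcal J$, where
$$\mathcal J=\iint_{0<x<u<1}f(u,x)\,e^{-s\{p(1-2u)^2+b(1-2x)^2+c(1-2u+2x)^2\}}\,du\,dx.$$
If $p=c=0$, the phase depends only on $x$. By Lemma 3.1(b), these terms add a nonnegative amount $O(L^C)$ to $\beta$, with negligible error. In all other cases, Lemma 3.1(c) shows that the terms with $m\le L^2$ are negligible.

For $m>L^2$, write the expression in braces as
$$4(p+c)(u-u_x)^2+4(b+c')(x-x^*)^2+\kappa(p),$$
where
$$u_x=\frac12+\frac{cx}{p+c},\qquad c'=\frac{pc}{p+c},\qquad x^*=\frac b{2(b+c')},\qquad\kappa(p)=\frac{bc'}{b+c'}.$$
Put $x_1=(p+c)/(2p)$. Then $u_x\le3/4$ and $u_x-x=p(x_1-x)/(p+c)$.

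Apply Lemma 3.1(b) to the integral over $u\in(x,1)$. Its main term is present for $x<x_1$, and its error integrates over $x$ to $O(L^4\log(tp)/(tp))$. Apply the lemma again to the integral of the main term over $x\in(0,x_1)$. If $c=0$, then $x^*=x_1$. If $c\ge1$, then $x^*$ is interior, at distance at least $1/(4L)$ from the endpoints. With $u^*=u_{x^*}$, we get
$$\mathcal J=\frac{\iota\pi f(u^*,x^*)\,e^{-s\kappa(p)}}{4s\sqrt{p(b+c)+bc}}+O\Big(L^C\Big\{\frac{\log(tp)}{tp}+\frac1{t^{3/2}\sqrt p}\Big\}\Big),\tag{4.4}$$
where $\iota=\frac12$ for type 1 and $\iota=1$ for type 2. By (4.2), the errors have negligible sum. For type 1 we have $\kappa(p)=0$, and the main terms sum to $\gamma/s$, with $\gamma$ as stated.

**Step 4: the constants.** Let $f_j(u)$ be the sum of $wf(u)$ over the patterns of type 0 with a given $j$. Let $f_{jbc}(u,x)$ be the corresponding sum for type 2. Increasing $L$ only allows more lists of marks, so these functions are nondecreasing in $L$.

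In a pattern of type 2, the common endpoint of the two non-root intervals is the first point to fall in their root interval. For each of the two root intervals, this point gives $(u,x)$ the density $1/u$. Once the root interval is chosen, at most three intervals can carry marks at each level. Since $\prod_{k\ge3}(1-3\zeta r_k/k)^{-1}<\infty$, we have, uniformly in $L$,
$$\sum_j\zeta^jf_j(u)\le C,\qquad\sum_{j,b,c}\zeta^{j+b+c}f_{jbc}(u,x)\le C/u.\tag{4.5}$$
The monotonicity and these bounds hold almost everywhere, and hence at all interior points by continuity. Denote the limits as $L\to\infty$ by $f_j^\infty$ and $f^\infty_{jbc}$. We have $f_0^\infty=1$. Placing both marks at level 3 shows that $f^\infty_{011}>0$.

Equations (4.2), (4.3) and (4.5) give the assertion about $\beta$, with $\beta_0=\frac\pi2\sum_jf_j^\infty(\frac12)$.

It remains to sum (4.4) for type 2. For fixed $j,b,c$,
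$$\kappa(p)=\kappa-\frac{\kappa^2}{p+\kappa},\qquad (u^*,x^*)=\Big(\frac12,\frac b{2(b+c)}\Big)+O(1/p),$$
and $f_{jbc}$ has Lipschitz constant $O(L^C)$. After multiplication by $s\sqrt\epsilon$, the terms with $\epsilon p\le\eta$ contribute $O(\sqrt\eta)$. The others form a Riemann sum in $y=\epsilon p$, uniformly because $t\epsilon\le4z$. The resulting integral is
$$\int_0^\infty y^{-1/2}e^{-y+\mathrm it\epsilon\kappa^2/y}\,dy=\sqrt\pi\,e^{-2\kappa\sqrt{-\mathrm it\epsilon}}.$$
By (4.5), we may sum over $j,b,c$ by dominated convergence. This gives (4.1), with
$$w_{bc}=\frac{\pi^{3/2}e^{-s_0\kappa}}{4\sqrt{b+c}}\sum_jf^\infty_{jbc}\Big(\frac12,\frac b{2(b+c)}\Big).\qquad∎$$

*Proof of Theorem 2.1.* Suppose that $Y+W$ is infinitely divisible, with Lévy measure $\nu$.

The Lévy–Khinchin formula extends to every complex $s$ for which the exponential moment of order $\Re s$ is finite (Sato [11], Theorem 25.17). Apply it to $Y+W$ and to $W$, and divide. For $s_0/2\le\Re s<s_0$ we get
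$$M(s)=e^{\Psi(s)},\qquad\Psi(s)=\int_{(1,\infty)}e^{sx}\nu(dx)+\Psi_0(s),$$
where $\Psi_0''$ is bounded on this strip.

For a function $F$ of $s$, write
$$[F](t)=F(s_0-z/N+\mathrm it)-F(s_0-4z/N+\mathrm it).$$
Then $[\Psi]-[\Psi_0]$ is the Fourier transform $\widehat\mu_N$ of the positive measure
$$\mu_N(dx)=\mathbb I(x>1)\,e^{s_0x}(e^{-zx/N}-e^{-4zx/N})\,\nu(dx).$$
By (2.3), its total mass is $O(\log N)$.

The function $\psi(\tau)=(1-|\tau|)_+e^{-2\pi\mathrm i\tau}$ is positive definite. Hence the trigonometric polynomial $\sum_{\ell\in\mathbb Z}\psi(2\pi\ell/N)e^{2\pi\mathrm i\ell(x-1/2)}$ is nonnegative. Its peaks lie just to the right of the half-integers. Integrating it against $\mu_N$ gives
$$\sum_{\ell\in\mathbb Z}(-1)^\ell\,\psi(2\pi\ell/N)\,\widehat\mu_N(2\pi\ell)\ge0.\tag{4.6}$$

We evaluate this sum up to $o(\sqrt N)$. Write $t=2\pi\ell$. The terms with $|t|<N^{1/3}$ contribute $O(N^{1/3}\log N)$. Terms with opposite values of $t$ are conjugate. It therefore suffices to consider the range (3.1).

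Put $H^0=1+\beta/\sqrt s+\gamma/s$. Since $\arg s^{-1/2}\in[-\pi/4,0]$, both $\Re H^0$ and $|H^0|$ are of exact order $\Omega$. In fact,
$$H^0=(1+o(1))\{1+\beta_0(\mathrm it\epsilon)^{-1/2}\}.$$
By Propositions 3.2 and 4.1, $M/Z=H^0\{1+O(t^{-1/2})\}$. Thus $M/Z$ stays in the right half-plane as $\epsilon$ runs from $z/N$ to $4z/N$, and the increment of its logarithm can be computed with principal values. Since $[\log Z]=O(1/N)$, we obtain
$$\widehat\mu_N(t)=[\log H^0](t)-[\Psi_0](t)+\frac1{\sqrt N}\sum_{b,c}w_{bc}e^{-\mathrm it\kappa}\Big\{F_\kappa\Big(\frac tN,z\Big)-F_\kappa\Big(\frac tN,4z\Big)\Big\}+o(t^{-1/2}),\tag{4.7}$$
where
$$F_\kappa(\tau,z)=\frac{e^{-2\kappa\sqrt{-\mathrm i\tau z}}}{\sqrt{\mathrm i\tau}\,\big(\beta_0+\sqrt{\mathrm i\tau z}\big)}.$$

As functions of real $t\in[N^{1/3},N]$, the first two terms of (4.7) are $O(\log N)$ and have derivatives $O(1/t)$. Because the signs in (4.6) alternate, summation by parts shows that they contribute $O(\log N)$. The errors in (4.7) contribute $o(\sqrt N)$.

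For the remaining term, note that $|F_\kappa(\tau,z)|\le\tau^{-1/2}/\beta_0$. If $\kappa\in\frac12+\mathbb Z$, then $(-1)^\ell e^{-2\pi\mathrm i\ell\kappa}=1$ and we have a Riemann sum. Otherwise this sequence is periodic with mean zero, and its contribution is $o(\sqrt N)$. Divide (4.6) by $\sqrt N$ and use dominated convergence in $b,c$. For every $z>0$ we get
$$\sum_{\kappa_{bc}\in\frac12+\mathbb Z}w_{bc}\,\Re\int_0^1(1-\tau)e^{-2\pi\mathrm i\tau}\{F_\kappa(\tau,z)-F_\kappa(\tau,4z)\}\,d\tau\ge0.\tag{4.8}$$

Now let $z\downarrow0$. Since $\sqrt{-\mathrm i}/\sqrt{\mathrm i}=-\mathrm i$,
$$\frac{F_\kappa(\tau,z)-F_\kappa(\tau,4z)}{\sqrt z}\longrightarrow\frac1{\beta_0^2}-\frac{2\mathrm i\kappa}{\beta_0},$$
and the quotient is bounded by $C(1+\kappa)$, uniformly in $\tau$ and $z$. Also,
$$\int_0^1(1-\tau)e^{-2\pi\mathrm i\tau}d\tau=-\frac{\mathrm i}{2\pi}.$$
So (4.8) implies
$$-\frac1{\pi\beta_0}\sum_{\kappa_{bc}\in\frac12+\mathbb Z}\kappa_{bc}\,w_{bc}\ge0.$$
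This is impossible, because all $w_{bc}\ge0$, $\kappa_{11}=\frac12$ and $w_{11}>0$. ∎

## 5. Applications

**Corollary 5.1.** *Let $\theta>0$ and let $c_1,c_2,c_3$ be real. The limit law of $c_1\mathcal T_1+c_2\mathcal T_2+c_3\mathcal T_3$ is infinitely divisible if and only if $c_2=0$.*

*Proof.* By (2.1), the limit is $c_1\theta+c_2Y/2+c_3P_\theta$. If $c_2=0$, it is an affine function of a Poisson variable. Otherwise it is a nonzero multiple of $Y+W$, with $W=2(c_1\theta+c_3P_\theta)/c_2$, and Theorem 2.1 applies. ∎

In particular,
$$D\xrightarrow{D}\frac{Y/2-\theta}{\sqrt{\theta/3+2\theta^2/9}},$$
and this law is not infinitely divisible for any $\theta>0$. The same conclusion holds for the statistic $F^*$ of Fu and Li [6], which is based on $\mathcal T_2-\mathcal T_3$. Their statistic $D^*$, based on $\mathcal T_1-\mathcal T_3$, does have an infinitely divisible limit.

The result also restricts how the test can be calibrated. By Khinchin's theorem, every limit of centered sums of independent, uniformly asymptotically negligible variables is infinitely divisible (Sato [11], Theorem 9.3). Hence no sum of independent, individually negligible site contributions can converge to the asymptotic null law of $D$. This is so however the distributions at the sites are chosen, even if they depend on $\theta$ and on the sample size.

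## 6. Conclusions

Given the shape of the genealogy, the limit of $\mathcal T_2$ is a sum of independent compound geometric variables, and so is infinitely divisible. We have shown that averaging over the shape destroys this property at every mutation rate. Adding independent Poisson or normal noise does not restore it. In the standard neutral model, Tajima's statistic therefore has a limit law that admits no Lévy–Khinchin representation.

The proof uses the fact that mutation counts are integers. It does not decide whether the mean pairwise coalescence time of the population, which is the limit in law of $Y/(2\theta)$ as $\theta\to\infty$, is infinitely divisible.
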